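# Consistent Query Answering for Primary Keys with Self-Joins: Rewritability on Bounded Blocks, and Infinitely Many Complexities between FO and L

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem CERTAINTY($q$) asks whether a Boolean query $q$ holds in all repairs of a database that may violate its primary keys. For self-join-free conjunctive queries and for path queries, the first-order boundary has two known descriptions: the problem is in **FO** exactly when a natural fixpoint algorithm solves it in boundedly many rounds, and exactly when it is not **L**-hard. We examine both for arbitrary constant-free conjunctive queries.

We prove that the first description holds for all such queries, on databases with any fixed bound on the number of facts sharing a key. On these databases, a rewriting can be computed whenever one exists. The proof extends Rossman's homomorphism preservation theorem to finite structures with functional dependencies.

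We then prove that the second description fails, already for binary relations with singleton keys. There are infinitely many queries whose problems are in **L**, are neither in **FO** nor **L**-hard, and are pairwise incomparable under $\mathbf{AC}^0$ reductions. No complexity assumption is needed.

## 1 Introduction

A database violates a primary key when two facts of one relation have the same key. The facts with a given relation name and key form a *block*, and a *repair* keeps one fact of each block. Consistent query answering [4] accepts an answer only if no repair loses it. For a fixed Boolean query $q$, this gives the following problem.

> **Problem:** CERTAINTY($q$)
> **Input:** A database instance **db**.
> **Question:** Is $q$ true in all repairs of **db**?

The most useful case is membership in **FO**, because a single SQL query then solves the problem. For self-join-free conjunctive queries, the problem is in **FO**, **L**-complete, or **coNP**-complete [13]. Koutris, Ouyang, and Wijsen allowed self-joins in *path queries* $R_1(\underline{x_1},x_2)\wedge\dots\wedge R_k(\underline{x_k},x_{k+1})$, written $R_1\cdots R_k$.

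**Theorem 1 ([10]).** *If $q$ is a path query, then CERTAINTY($q$) is in **FO** or is complete for one of **NL**, **PTIME**, and **coNP**.*

They asked for an extension from paths to general digraphs, keeping binary relations and singleton keys. Two features of the known classifications suggest what an extension might look like.

- *Boundedness.* Membership in **FO** always has the same cause: the fixpoint algorithm of Figueira et al. [8] succeeds in boundedly many rounds.
- *A gap.* Every problem outside **FO** is **L**-hard. This is the usual way of proving that no rewriting exists.

We show that the first feature extends to arbitrary self-joins when blocks have bounded size, and that the second does not extend.

Call an instance *$s$-bounded* if each block has at most $s$ facts. A *witness* in **db** is a set of blocks of **db** whose union is a "yes"-instance. An instance with a witness is itself a "yes"-instance.

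**Example 1.** An instance is a "yes"-instance for $RR$ exactly when some $R$-block points only to keys of $R$-blocks [10]. Every $s$-bounded "yes"-instance thus has a witness of at most $s+1$ blocks. ∎

**Example 2.** For $RXRY$, take the facts $R(\underline i,i')$ and $X(\underline{i'},i+1)$ for $0\le i<n$, the facts $R(\underline i,e)$ for $1\le i\le n$, and $Y(\underline e,e)$. In any repair, the first $i$ that chooses $e$ completes the query. If the block of $R$ with key $i$ is removed, the query is falsified by choosing $j'$ at each $j<i$ and $e$ at each $j>i$. So this 2-bounded instance has no witness with $n$ or fewer blocks. ∎

Our first result says that large witnesses are the only obstacle to rewriting.

**Theorem 2.** *Let $q$ be a constant-free Boolean conjunctive query, with arbitrary self-joins, arities, and primary keys, and let $s\ge1$. Then CERTAINTY($q$) is first-order definable on $s$-bounded instances if and only if the $s$-bounded "yes"-instances have witnesses of bounded size. Some procedure, given $q$ and $s$, halts exactly when such a definition exists, and then outputs one.*

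We do not prove the corresponding boundedness statement for blocks of unbounded size. For unrestricted instances, Theorem 2 gives a necessary condition for membership in **FO**.

Theorem 2 follows from a result in finite model theory. Its case $\Sigma=\emptyset$ is Rossman's theorem [17].

**Theorem 3.** *Let $\Sigma$ be a set of functional dependencies over a finite relational signature. Let $\varphi$ be a first-order sentence preserved under homomorphisms between finite models of $\Sigma$. There is a number $w$ such that every finite model of $\Sigma$ and $\varphi$ has an induced substructure with at most $w$ elements that satisfies $\varphi$. Hence $\varphi$ is equivalent to an existential positive sentence on finite models of $\Sigma$.*

Our last result shows that **L**-hardness reductions could not have proved Theorem 2.

**Theorem 4.** *For every prime $p$ there is a constant-free Boolean conjunctive query $q_p$, over binary relations with singleton keys, such that:*

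1. *CERTAINTY($q_p$) is in **L** and is not in **FO**;*
2. *CERTAINTY($q_p$) is not **L**-hard under $\mathbf{AC}^0$ reductions;*
3. *for distinct primes $p,p'$, there is no $\mathbf{AC}^0$ reduction from CERTAINTY($q_{p'}$) to CERTAINTY($q_p$).*

*All three statements remain true on 2-bounded instances.*

Thus Theorem 1 has no analogue for general digraphs in which finitely many classes, with completeness under first-order reductions, cover all cases.

To see the idea behind Theorem 4, return to Example 2. Its chain is periodic, so copies of one link can be arranged along the edges of any directed acyclic graph. This is the source of hardness. For $q_p$, the keys force every relevant long chain to carry balanced binary trees over its own positions. A circuit can then cross the chain in depth $O(\log\log n)$, which is too little for **L**-hardness.

**Organization.** Section 2 fixes notation, and Section 3 refines Theorems 2 and 4. Section 4 proves Theorem 3, and Section 5 applies it to repairs. Section 6 compiles systems of local rules into single queries. Sections 7 and 8 construct $q_p$ and prove its upper and lower bounds. Sections 9 and 10 discuss related work and open problems.

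## 2 Preliminaries

**Instances and queries.** Each relation name has a primary key, which we underline. An instance is a finite set of facts over a fixed finite schema. Queries are constant-free Boolean conjunctive queries, and $|q|$ is the number of atoms of $q$. First-order sentences use the relation names and equality, and are evaluated on instances over the active domain.

**The fixpoint algorithm.** For $k\ge1$, the algorithm of [8] computes families $\Delta^k_0\subseteq\Delta^k_1\subseteq\cdots$ of sets of at most $k$ facts of **db**. The family $\Delta^k_0$ consists of the sets that satisfy $q$. A set $S$ is added to $\Delta^k_{i+1}$ if there is a block such that, for each fact $f$ of that block, $S\cup\{f\}$ includes a member of $\Delta^k_i$.

By induction, each $\Delta^k_i$ is first-order definable, and every repair that includes one of its members satisfies $q$.

**Structures.** A functional dependency $R:X\to j$ requires that $R$-facts agreeing on the positions in $X$ agree on position $j$. A *$\Sigma$-structure* is a finite structure satisfying the set $\Sigma$ of such dependencies. It may be empty or have isolated elements.

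We write $A[Y]$ for the substructure induced by $Y$, and treat a tuple as the set of its entries when convenient. A *retraction* onto a substructure is a homomorphism into that substructure that fixes its elements.

**Circuits.** Circuits have NOT gates and AND and OR gates of unbounded fan-in. An *$\mathbf{AC}^0$ reduction* is a many-one reduction computed by circuits of polynomial size and constant depth, not necessarily uniform. First-order reductions are a special case. The function $\mathrm{MOD}_p$ tests whether the sum of its input bits is divisible by $p$.

We use Smolensky's theorem [18]: for distinct primes $p,p'$, depth-$d$ circuits with additional $\mathrm{MOD}_p$ gates need size $2^{\Omega(n^{1/2d})}$ to compute $\mathrm{MOD}_{p'}$ on $n$ bits. In particular, polynomial size and depth $O(\log\log n)$ do not suffice.

## 3 The First-Order Boundary

The next theorem refines Theorem 2.

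**Theorem 5.** *For every query $q$ and every $s\ge1$, the following are equivalent.*

- (a) *CERTAINTY($q$) is first-order definable on $s$-bounded instances.*
- (b) *For some $N$, every $s$-bounded "yes"-instance has a witness of at most $N$ blocks.*
- (c) *For some $N\ge|q|$, every $s$-bounded "yes"-instance with at most $sN+1$ blocks has a witness of at most $N$ blocks.*
- (d) *For some $N$, an $s$-bounded instance is a "yes"-instance if and only if $\emptyset\in\Delta^N_N$.*

*Any $N$ that satisfies (c) also satisfies (b) and (d).*

For a given $N$, condition (c) concerns finitely many instances up to isomorphism, so it can be tested. The procedure of Theorem 2 tries $N=|q|,|q|+1,\dots$ and, on success, outputs a sentence expressing $\emptyset\in\Delta_N^N$. Like the rewinding condition of [10], condition (c) checks one step of growth and thereby controls all later steps.

The next theorem refines Theorem 4.

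**Theorem 6.** *For every prime $p$ there is a query $q_p$, over binary relations with singleton keys, with the following bounds.*

- *CERTAINTY($q_p$) is in **L**, and has circuits with $\mathrm{MOD}_p$ gates of polynomial size and depth $O(\log\log n)$.*
- *There is an $\mathbf{AC}^0$ reduction from $\mathrm{MOD}_p$ to CERTAINTY($q_p$) that produces only 2-bounded instances.*

*Proof of Theorem 4.* Since $\mathrm{MOD}_p\notin\mathbf{AC}^0$, the lower bound excludes **FO**. Suppose that CERTAINTY($q_p$) were **L**-hard, or that CERTAINTY($q_{p'}$) reduced to it. In either case, $\mathrm{MOD}_{p'}$ would reduce to it for some prime $p'\ne p$. The upper bound would then contradict Smolensky's theorem. The same arguments apply to 2-bounded instances. ∎

## 4 Preservation under Functional Dependencies

Fix the signature and $\Sigma$, and let $\alpha$ be the maximum arity. We enlarge each $\Sigma$-structure $A$ to a homomorphically equivalent $\Sigma$-structure $A^+$. We then show that a sentence about $A^+$ can be restated about $A$ with one layer of quantifiers fewer.

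Enlarging a structure by freely attached pieces that retract onto it is Rossman's idea [17]. Here the dependencies may force part of a piece to coincide with existing elements. The main work is to control these identifications.

### 4.1 Simple Properties

**Definition 1.** Write $(A,\bar a)\to_n(B,\bar b)$ if, for every set $Y$ of at most $n$ elements of $A$, some homomorphism $A[\bar a\cup Y]\to B$ maps $\bar a$ to $\bar b$. Write $\approx_n$ if this holds in both directions.

Consider properties of pairs $(A,\bar a)$, where $A$ is a $\Sigma$-structure and $\bar a$ has a fixed length. Such a property is *simple* if it is invariant under $\approx_n$ for some $n$. ∎

Atomic formulas, including equalities, are invariant under $\approx_0$. Simple properties are closed under Boolean operations.

**Lemma 1.** *For all $t,r$ there is a number $w(t,r)$ such that every $(A,\bar a)$ with $|\bar a|=t$ has a set $W\supseteq\bar a$ with $|W|\le w(t,r)$ and $(A,\bar a)\approx_r(A[W],\bar a)$.*

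*Proof.* The structures $(A[\bar a\cup Y],\bar a)$ with $|Y|\le r$ have boundedly many isomorphism types. Choose one $Y$ for each type that occurs, and let $W$ be the union of these sets and $\bar a$. ∎

### 4.2 Attaching Pieces

**Definition 2.** A *shape* is a $\Sigma$-structure $\tau$ whose elements are divided into an ordered *base* and a nonempty set of *new* elements, such that:

1. every fact contains a new element;
2. for each $R:X\to j$ in $\Sigma$, an $R$-fact with base elements at all positions of $X$ has a base element at position $j$.

The shape *fits* at a tuple $\bar u$ of distinct elements of $A$ if some homomorphism $\tau\to A$ maps the base to $\bar u$.

Fix a number $\ell$, and one representative of each shape with at most $\ell$ elements. The structure $A^+$ is obtained from $A$ by adding $\ell$ copies of each representative at each tuple $\bar u$ where it fits. In every copy, the base is identified with $\bar u$ and the new elements are fresh. These copies are called *pieces*. ∎

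**Lemma 2.** *If $A$ is a $\Sigma$-structure, then $A^+$ is a $\Sigma$-structure that retracts onto $A$.*

*Proof.* The homomorphisms showing that the shapes fit combine into a retraction. Consider a dependency $R:X\to j$ and two $R$-facts that agree on $X$. If one of the common values is new, both facts lie in one piece, so they agree on $j$. Otherwise, by condition 2, both have an element of $A$ at position $j$. The retraction then preserves their values on $X$ and $j$, so they agree on $j$ because $A$ satisfies $\Sigma$. ∎

An element of $A^+$ is either an element of $A$, or is specified by a shape, a copy number, a new element of the shape, and a tuple over $A$. Fix these data, apart from the elements of $A$, for each entry of a tuple. This gives a *naming scheme* $\eta$, which is a partial map from tuples over $A$ to tuples over $A^+$.

For each length, finitely many schemes, independent of $A$, name all tuples of that length. Whether $\eta(\bar u)$ is defined is invariant under $\approx_\ell$.

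**Lemma 3 (Extension Lemma).** *Let $w=w(t,r)$, $\ell>\max(w,t)$, and $n=\ell+r+(2\alpha+1)w$. Suppose that $A,B$ are $\Sigma$-structures with $(A,\bar u)\approx_n(B,\bar u')$, and that $\bar c=\eta(\bar u)$ and $\bar c'=\eta(\bar u')$. For every $\bar d$ in $A^+$ with $|\bar c|+|\bar d|=t$, there is $\bar d'$ in $B^+$ such that*
$$(A^+,\bar c\bar d)\approx_r(B^+,\bar c'\bar d').$$

*Proof.* The new entries of $\bar c$ lie in at most $t$ pieces. Let $C$ be the set of all new elements of those pieces, and define $C'$ likewise. Since $(A,\bar u)\approx_0(B,\bar u')$, there is an isomorphism
$$\iota:A^+[\bar u\cup C]\to B^+[\bar u'\cup C']$$
that maps $\bar u$ to $\bar u'$ and $\bar c$ to $\bar c'$. Every fact that meets $C$ lies within $\bar u\cup C$. We use the following statement and its symmetric version.

> (∗) If $Z\subseteq A^+\setminus C$ and $|Z|\le n$, then $\iota$ extends to a homomorphism $A^+[\bar u\cup C\cup Z]\to B^+$ that maps $Z$ into $B$.

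To prove (∗), retract $\bar u\cup Z$ into $A$, apply a homomorphism given by $\approx_n$, and use $\iota$ on $C$.

**Construction of $\bar d'$.** Take $W$ from Lemma 1 for $(A^+,\bar c\bar d)$, and let $V=W\setminus C$. Let $D$ be the disjoint union of $B$ and $A^+[V]$.

We build an equivalence relation on $D$. Initially, each $u\in V\cap\bar u$ is identified with $\iota(u)$. As long as two facts have equivalent values on the left side of a dependency but not on its right side, we merge the two classes on the right side. Induction on the merges gives the following.

> (†) Let a substructure of $D$ contain $V$, the initial pairs, and all facts used in merges. A homomorphism from it to a $\Sigma$-structure that agrees on each initial pair is constant on each class.

Apply (†) to the identity on $B$ together with the map $V\to B$ given by (∗). It shows that no class contains two elements of $B$. Each merge therefore reduces the number of classes disjoint from $B$, so there are at most $w$ merges. It also shows that the quotient $P$, which is a $\Sigma$-structure, retracts onto $B$.

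Let $h:V\to P$ be the quotient map, and let $Q=P\setminus B$. By the retraction, every fact of $P$ that avoids $Q$ is a fact of $B$.

If $Q\neq\emptyset$, then $Q$ and the facts that meet it form a shape with new elements $Q$. Indeed, consider such a fact whose $X$-values lie in $B$. It agrees on $X$ with its image under the retraction, so its $j$-value lies in $B$, as condition 2 requires. This shape is contained in $h(V)$, so it has at most $w$ elements. It fits at its base, again by the retraction. Since $\ell>t$, we may identify it with a piece of $B^+$ that avoids $C'$.

Extend $h$ by $\iota$ on $W\cap C$. Since $h$ and $\iota$ agree on $V\cap\bar u$, this gives a homomorphism $h:A^+[W]\to B^+$ with $h(\bar c)=\bar c'$. Put $\bar d'=h(\bar d)$. By the choice of $W$,
$$(A^+,\bar c\bar d)\to_r(B^+,\bar c'\bar d').$$

**The converse direction.** Let $Y\subseteq B^+$ with $|Y|\le r$. Let $B_0$ consist of the elements of $B$ that occur in $h(V)$ or in a fact used in a merge. Then $|B_0|\le(2\alpha+1)w$. Put
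$$Z'=B_0\cup\bigl(Y\setminus(C'\cup Q)\bigr).$$
The symmetric version of (∗) extends $\iota^{-1}$ to a homomorphism $f:B^+[\bar u'\cup C'\cup Z']\to A^+$.

Now apply (†) to $f$ on $B_0$ together with the identity on $V$. The target $A^+$ is a $\Sigma$-structure by Lemma 2. We obtain that $h$ is injective on $V$, and that $f(h(v))=v$ whenever $v\in V$ and $h(v)\in B$.

We can therefore extend $f$ to $Q$ by $f(h(v))=v$. Each fact that meets $Q$ is the $h$-image of a fact of $A^+[V]$, so the extension is a homomorphism. Its domain includes $\bar c'\bar d'$ and $Y$, and it maps $\bar c'\bar d'$ to $\bar c\bar d$. ∎

### 4.3 Proof of Theorem 3

Simple properties have *depth $0$*. A property has *depth $m+1$* if it is a Boolean combination of properties $\exists\bar y\,\chi$, where $\chi$ has depth $m$ and $\bar y$ may be empty. Every first-order formula has some depth.

For a property $\psi$ and a naming scheme $\eta$, let $\psi^\eta$ hold of $(A,\bar u)$ when $\eta(\bar u)$ is defined and $\psi$ holds of $(A^+,\eta(\bar u))$.

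**Claim.** *If $\psi$ has depth $m+1$, then for all sufficiently large $\ell$, every $\psi^\eta$ has depth $m$.*

*Proof.* We use induction on $m$. Being defined is a simple property, so it suffices to treat $\psi=\exists\bar y\,\chi$.

If $m=0$, then $\chi$ has some number $t$ of variables and is invariant under some $\approx_r$. For every $\ell>\max(w(t,r),t)$, Lemma 3 shows that $\psi^\eta$ is simple.

If $m>0$, then
$$\psi^\eta(\bar u)\iff\bigvee_\theta\exists\bar v\ \chi^{(\eta,\theta)}(\bar u,\bar v),$$
where $\theta$ ranges over the finitely many naming schemes for $\bar y$. By induction, each $\chi^{(\eta,\theta)}$ has depth $m-1$. ◁

Let $\varphi$ be as in Theorem 3. By Lemma 2, there are homomorphisms in both directions between the $\Sigma$-structures $A$ and $A^+$. Hence $A\models\varphi$ if and only if $A^+\models\varphi$, for every $\ell$.

By the Claim, if the property defined by $\varphi$ has depth $m+1$, then the same property has depth $m$. It is therefore simple, and so invariant under some $\approx_r$. By Lemma 1, every $\Sigma$-structure satisfying $\varphi$ has an induced substructure that satisfies $\varphi$ and has at most $w(0,r)$ elements. The disjunction of the canonical conjunctive queries of these small models is the required sentence. ∎

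## 5 Bounded Witnesses

We now prove Theorem 5.

**(a) ⟹ (b).** We store a whole block in one fact. For each relation name $R$, introduce a name $\hat R$ whose facts have the form $\hat R(\underline{\bar a},\bar b_1,\dots,\bar b_s)$. Let $\Sigma$ say that the underlined positions are a key. Such a fact stands for the block
$$\{R(\underline{\bar a},\bar b_1),\dots,R(\underline{\bar a},\bar b_s)\},$$
where repetitions are allowed. Each $\Sigma$-structure $A$ thus represents an $s$-bounded instance $\mathbf{db}(A)$, and every $s$-bounded instance is represented. By (a), some first-order sentence $\varphi$ says that $\mathbf{db}(A)$ is a "yes"-instance.

Let $h:A\to B$ be a homomorphism of $\Sigma$-structures with $A\models\varphi$. It maps each block of $\mathbf{db}(A)$ *onto* a block of $\mathbf{db}(B)$. Given a repair $\mathbf r'$ of $\mathbf{db}(B)$, we can therefore choose a repair $\mathbf r$ of $\mathbf{db}(A)$ with $h(\mathbf r)\subseteq\mathbf r'$. Since $\mathbf r$ satisfies $q$, so does $\mathbf r'$. Hence $B\models\varphi$.

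By Theorem 3, each model of $\varphi$ and $\Sigma$ has a substructure of bounded size that satisfies $\varphi$. The facts of that substructure form a witness of bounded size.

**(b) ⟹ (d).** Let $B_1,\dots,B_m$ be a witness with $m\le N$. By induction on $i$, every selection of one fact from each of $B_1,\dots,B_{m-i}$ belongs to $\Delta^N_i$. Hence $\emptyset\in\Delta^N_N$. Conversely, $\emptyset$ is derived only on "yes"-instances.

**(d) ⟹ (a).** The family $\Delta_N^N$ is first-order definable.

**(b) ⟹ (c).** Increase $N$ to $|q|$ if necessary.

**(c) ⟹ (b).** We keep $N$ and use induction on the number of facts. A consistent "yes"-instance has a witness of at most $|q|$ blocks.

Otherwise, choose a block $B$ with at least two facts. For each $f\in B$, replacing $B$ by $\{f\}$ gives a smaller "yes"-instance, which has a witness $\mathcal W_f$ of at most $N$ blocks. Take $B$ together with the blocks in all the sets $\mathcal W_f\setminus\{\{f\}\}$. They form a witness in the original instance, with at most $sN+1$ blocks. By (c), it contains a witness of at most $N$ blocks. ∎

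## 6 From Rule Systems to Queries

The queries $q_p$ are easiest to describe through several rules, together with labels that must not clash. This section compiles such a description into one conjunctive query.

### 6.1 Patterns and Boards

**Definition 3.** A *pointer structure* is a finite set with finitely many named partial unary functions, called *pointers*.

A *pattern* is a pointer structure with a *root*, from which all elements are reachable, and a *demand* $\lambda(x)\subseteq\{0,1\}$ for each element $x$. We require the root to have at least one pointer.

A *board* is a pointer structure in which each element is either *free* or *pinned* to a subset of $\{0,1\}$. A *choice* $\nu$ maps each pinned element to its pin, and each free element to $\{0\}$ or $\{1\}$.

A *match* is a pointer-preserving map $g$ from the pattern to the board. It is determined by the image of the root. It *fires* under $\nu$ if $\lambda(x)\subseteq\nu(g(x))$ for all $x$. The problem FIRE($\pi$) asks whether every choice on a given board fires some match of $\pi$. ∎

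**Lemma 4.** *For every pattern $\pi$ there is a query $q_\pi$, over binary relations with singleton keys, such that FIRE($\pi$) and CERTAINTY($q_\pi$) are $\mathbf{AC}^0$-reducible to each other. The reduction to CERTAINTY($q_\pi$) produces 2-bounded instances.*

*Proof.* Use the elements of $\pi$ as variables. For each equation $f(x)=y$ in $\pi$, include both $F_f(\underline x,y)$ and $F'_f(\underline x,y)$. This doubling is the known way to simulate a consistent relation [12]. For each $x$ with nonempty demand, include $R(\underline x,\hat x)$ and, for each $b\in\lambda(x)$, the atom $U_b(\underline{\hat x},\hat x_b)$. The hatted variables are fresh.

*From boards to instances.* Store each pointer $f$ in both $F_f$ and $F'_f$. For each $S\subseteq\{0,1\}$, take a new constant $d_S$, with facts $U_b(\underline{d_S},d_S)$ for $b\in S$. Add $R(\underline a,d_S)$ if $a$ is pinned to $S$. Add $R(\underline a,d_{\{0\}})$ and $R(\underline a,d_{\{1\}})$ if $a$ is free. Repairs correspond to choices, and a repair satisfies $q_\pi$ exactly when its choice fires a match.

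*From instances to boards.* The elements are the constants. Put $f(a)=d$ if the blocks of $F_f$ and $F'_f$ with key $a$ are both singletons with value $d$. In every other case, a repair can prevent the two relations from having a common value at $a$. As $q_\pi$ uses them only in pairs, it suffices to consider repairs that do so.

Say that $R(\underline a,d)$ *offers* the set of those $b$ for which $U_b$ has a block with key $d$. If $a$ has no $R$-block, pin it to $\emptyset$. If the sets offered at $a$ have a least member under inclusion, pin $a$ to it. Otherwise their minimal members are $\{0\}$ and $\{1\}$, and $a$ is free.

Replacing an offer by a smaller one cannot make $q_\pi$ true. So it suffices to consider repairs with minimal offers, and these realize exactly the choices. Both constructions can be carried out in constant depth. ∎

### 6.2 Several Rules in One Pattern

**Definition 4.** A *rule system* $\mathcal S$ has finitely many *labels*, some pairs of distinct labels that *conflict*, and *rules* $\rho_1,\dots,\rho_m$. A rule is a pattern whose elements may carry labels, but never two conflicting ones. Its demands have size at most one. Elements with nonempty demand are *literals*, and each rule has at least one.

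An *input* is a board together with a set of *sites* for each rule. A site of $\rho_i$ must be the image of the root under a match $g$ of $\rho_i$. It *stamps* the labels of each $x$ on $g(x)$, and it fires when $g$ fires. The input is *legal* if no element is stamped with conflicting labels.

The problem FIRE($\mathcal S$) asks whether every choice on a given legal input fires some site. ∎

**Lemma 5.** *For every rule system $\mathcal S$ there is a pattern $\pi$ such that FIRE($\mathcal S$) and FIRE($\pi$) are $\mathbf{AC}^0$-reducible to each other.*

*Proof.* Start from the disjoint union of the rules. All elements, labels, and pointer names introduced below are new.

1. Add a root $h$, with a pointer $u_i$ to the root of each $\rho_i$.
2. Add elements $\omega,\omega_1,\dots,\omega_m$. Give $\omega_k$ a label $L_k$, where the $L_k$ conflict pairwise. For each literal $x$ of $\rho_i$ with demand $\{b\}$, put
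$$t_{b,i}(x)=\omega,\qquad t_{1-b,k}(x)=\omega_k\quad(1\le k\le m).$$
3. Add elements $o,o'$. List each conflicting pair once, as $(P,Q)$. If $x$ has label $P$, put $e_{PQ}(x)=o$ and $e'_{PQ}(x)=o'$. If $x$ has label $Q$, put $e_{PQ}(x)=e'_{PQ}(x)=o'$.
4. Put $c(h)=o$. Finally, put $f(o)=o'$ for every pointer name $f$, old or new.

Set $\lambda(o)=\{0,1\}$, and give the other new elements empty demand. This defines $\pi$. The labels are kept only for use in the proof.

**Reduction from FIRE($\pi$) to FIRE($\mathcal S$).** Given a board, let $G$ be the set of matches $g$ for which $g(o)$ is pinned to $\{0,1\}$. No other match can fire.

Suppose that $g(o)=g(o')$ for some $g\in G$. Then every pointer loops at $g(o)$. The constant map to this element is a match that always fires, so we output a fixed "yes"-input. Assume from now on that this does not happen.

Matches in $G$ never put conflicting labels on one element. Indeed, suppose that $g(x)=g'(x')$, where $x$ has label $P$ and $x'$ has label $Q$. Step 3 gives
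$$g(o)=e_{PQ}(g(x))=g'(o')=e'_{PQ}(g(x))=g(o'),$$
contrary to our assumption.

Call an element *two-sided* if matches in $G$ map to it both a literal with demand $\{0\}$ and a literal with demand $\{1\}$. Call $\rho_i$ *active* in $g\in G$ if $g$ maps a literal of $\rho_i$ to a two-sided element. In that case, step 2 gives $g(\omega)=g'(\omega_i)$ for some $g'\in G$, so $g(\omega)$ receives the label $L_i$. Hence at most one rule is active in $g$. Let $i(g)$ be its index, or $1$ if there is none.

Call $g$ *essential* if it maps every literal $x$ outside $\rho_{i(g)}$ to an element pinned to a superset of $\lambda(x)$. For each essential $g$, make the image of the root of $\rho_{i(g)}$ a site of that rule. The resulting input is legal. If a choice fires one of its sites, it fires the corresponding essential match.

Conversely, suppose that $\nu$ fires no site. Consider each free element that is not two-sided and is the image, under a match in $G$, of a literal with demand $\{b\}$. Change its value to $\{1-b\}$, and call the resulting choice $\nu'$.

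Assume that $\nu'$ fires $g$. Then $g$ maps every literal to a pinned or two-sided element, and $\nu'$ agrees with $\nu$ there. The literals outside $\rho_{i(g)}$ have no two-sided images, so their images are pinned. Thus $g$ is essential and its site fires under $\nu$, a contradiction.

**Reduction from FIRE($\mathcal S$) to FIRE($\pi$).** Given a legal input, add one copy of each of $o,o',\omega_1,\dots,\omega_m$ to the board. For each site $a$ of each rule $\rho_i$, define a map $g_{a,i}$ on $\pi$ as follows:

- on $\rho_i$, it is the match at $a$;
- it sends $o,o',\omega_1,\dots,\omega_m$ to their copies, and $\omega$ to the copy of $\omega_i$;
- it sends $h$ and the elements of the other rules to fresh copies.

Pin each added element to the demand of the element that it copies. Add the images of all pointers of $\pi$ under all these maps.

The pointers remain functions. On an original element, the old pointers are unchanged, and $t_{b,k}$ can only lead to the copy of $\omega_k$. The pointers $e_{PQ}$ are single-valued there because the input is legal. Each added element receives pointers from at most one element of $\pi$, since $\omega$ has none.

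A match of $\pi$ must send $h$ to an element with a pointer $u_1$, hence to a copy of $h$ or of $o$. The latter is impossible, because a path of length two starts at $h$ and none starts at the copy of $o$. So the matches are exactly the maps $g_{a,i}$. Each fires exactly when its site does.

Both reductions inspect only tuples of bounded length, so they have constant depth and polynomial size. ∎

## 7 Complexity Upper Bounds

### 7.1 The Rules

Fix a prime $p$. The rules describe local properties of the following *standard structure*.

Write a positive integer as $i=2^ek$ with $k$ odd. Its *kind* is *leaf* if $e=0$, and *inner* otherwise. Its *side* is *left* if $k\equiv1\pmod4$, and *right* otherwise. Put
$$\mathsf{nx}(i)=i+1,\qquad\mathsf{hi}(i)=i+2^e,\qquad\mathsf{sb}(i)=i+2^{e+1}.$$
For $e\ge1$, also put
$$\mathsf{lc}(i)=i-2^{e-1},\qquad\mathsf{rc}(i)=i+2^{e-1}.$$
These are the children of $i$ when a binary tree is numbered in in-order. Finally, for $j\in\mathbb Z_p$, add an element $(i,j)$ with $\mathsf v_j(i)=(i,j)$ and $\mathsf{own}((i,j))=i$.

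The system $\mathcal S_p$ has four groups of labels: the two kinds, the two sides, two *shifts* $0$ and $1$, and $p$ *residues*. Distinct labels in the same group conflict.

There is one rule for each kind, side, shift $\delta$, and residue $j$. It has root $x$ and the following requirements.

- **(R1)** The root carries the given kind, side, and shift. The element $\mathsf{nx}(x)$ carries the other kind, and $\mathsf{sb}(x)$ carries the other side.
- **(R2)** If the kind is leaf, then $\mathsf{hi}(x)=\mathsf{nx}(x)$ and $\mathsf{sb}(x)=\mathsf{nx}(\mathsf{nx}(x))$.
- **(R3)** If the side is left, then $z=\mathsf{hi}(x)$ satisfies
$$\mathsf{lc}(z)=x,\quad\mathsf{rc}(z)=\mathsf{sb}(x),\quad\mathsf{hi}(z)=\mathsf{hi}(\mathsf{sb}(x)),\quad\mathsf{sb}(z)=\mathsf{hi}(\mathsf{sb}(\mathsf{sb}(x))).$$
- **(R4)** The elements $y=\mathsf v_j(x)$ and $y'=\mathsf v_{j+\delta}(\mathsf{nx}(x))$ carry residues $j$ and $j+\delta$. They satisfy $\mathsf{own}(y)=x$ and $\mathsf{own}(y')=\mathsf{nx}(x)$. They are the only literals, with $\lambda(y)=\{1\}$ and $\lambda(y')=\{0\}$.

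The elements of the rule are the terms mentioned and their subterms, identified only as the equations force.

Each rule holds in the standard structure at every integer of its kind and side, once that integer is given the shift $\delta$. For (R3), observe that if $i=2^ek$ is left, then $i+2^e$ is an odd multiple of $2^{e+1}$. All four combinations of kind and side occur. Hence no element of a rule carries conflicting labels, and $y\ne y'$, so $\mathcal S_p$ is a rule system.

Let $q_p$ be the query obtained from $\mathcal S_p$ by Lemmas 5 and 4. It remains to prove the bounds of Theorem 6 for FIRE($\mathcal S_p$).

In a legal input, draw an *arc* from the image of $y$ to the image of $y'$ for every site. A *source* is an element pinned to a set containing $1$. A *target* is an element pinned to a set containing $0$.

**Lemma 6.** *A legal input is a "yes"-input if and only if some nonempty path of arcs leads from a source to a target with all its intermediate elements free. Each element has at most one outgoing arc. Consequently, FIRE($\mathcal S_p$) is in **L**.*

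*Proof.* Given such a path and any choice, take the first element after the source whose value contains $0$. The site of the arc entering it fires.

If there is no such path, give $\{1\}$ to the free elements reachable from a source through free elements. Give $\{0\}$ to the other free elements. Then no site fires.

The tail $y$ of an arc determines the site $\mathsf{own}(y)$. By legality, it also determines the residue and the shift, and hence the head. So paths can be followed in logarithmic space. ∎

### 7.2 Every Chain Carries Trees

Define sequences, whenever the required pointers exist, by
$$\mathrm{list}_0(z)=z,\qquad\mathrm{list}_{e+1}(z)=\mathrm{list}_e(\mathsf{lc}(z)),\ z,\ \mathrm{list}_e(\mathsf{rc}(z)).$$

**Lemma 7.** *In a legal input, let $x_1,\dots,x_m$ be sites, and let $\mathsf{nx}(x_t)=x_{t+1}$ for $1\le t\le m$. Then $x_1,\dots,x_m$ is a concatenation of $O(\log(m+1))$ sequences of the form $\mathrm{list}_e(z)$.*

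*Proof.* We choose integers $a_0,a_1,\dots$ with $a_{e+1}\equiv a_e+2^e\pmod{2^{e+1}}$. Call $t$ an *$e$-position* if
$$t\equiv a_e\pmod{2^{e+1}}\qquad\text{and}\qquad2^e\le t\le m+1-2^e.$$
We show by induction on $e$ that the choices can be made so that every $e$-position $t$ satisfies:

1. $\mathsf{hi}(x_t)=x_{t+2^e}$;
2. $\mathsf{sb}(x_t)=x_{t+2^{e+1}}$, provided that $t+2^{e+1}$ is an $e$-position;
3. $\mathsf{lc}(x_t)=x_{t-2^{e-1}}$ and $\mathsf{rc}(x_t)=x_{t+2^{e-1}}$, provided that $e\ge1$.

*Basis.* By (R1) and legality, the kinds of the $x_t$ alternate. Let $a_0$ be the parity of the leaf positions. Statements 1 and 2 follow from (R2).

*Induction step.* By statement 2, (R1), and legality, the sides alternate along the $e$-positions. We can thus choose $a_{e+1}$ so that all $e$-positions congruent to $a_{e+1}-2^e$ modulo $2^{e+2}$ are left.

Let $t$ be an $(e+1)$-position. Then $t-2^e$ and $t+2^e$ are $e$-positions. The site $x=x_{t-2^e}$ is left, with $\mathsf{hi}(x)=x_t$ and $\mathsf{sb}(x)=x_{t+2^e}$. The first two equations of (R3) give statement 3. The third gives
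$$\mathsf{hi}(x_t)=\mathsf{hi}(x_{t+2^e})=x_{t+2^{e+1}}.$$
If $t+2^{e+2}$ is also an $(e+1)$-position, then $t+3\cdot2^e$ is an $e$-position. The fourth equation then gives
$$\mathsf{sb}(x_t)=\mathsf{hi}(x_{t+3\cdot2^e})=x_{t+2^{e+2}}.$$
This completes the induction. By repeated use of statement 3, every $e$-position $t$ satisfies
$$\mathrm{list}_e(x_t)=x_{t-2^e+1},\dots,x_{t+2^e-1}.$$

Let $E$ be least with $2^E>m+1$, and put $a=a_E$. Then $a\equiv a_e+2^e\pmod{2^{e+1}}$ for all $e<E$. Cut $[0,m+1]$ into maximal intervals $[u,u+2^d]$ with $u\equiv a\pmod{2^d}$. There are at most two of each length, hence at most $2E$ in all.

For $d\ge1$, the midpoint of such an interval is a $(d-1)$-position, so its interior positions form one list. Each remaining position is an endpoint, and forms a list of length one. ∎

### 7.3 Circuits of Depth $O(\log\log n)$

**Lemma 8.** *FIRE($\mathcal S_p$) has circuits with $\mathrm{MOD}_p$ gates of polynomial size and depth $O(\log\log n)$.*

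*Proof.* Let the board have $n$ elements. Call an arc *free* if both its ends are free. By Lemma 6, it suffices to compute reachability along free arcs. The answer then follows in constant additional depth.

For every element $z$ and every $e\le\log_2n$, compute $\mathrm{list}_e(z)=z_1,\dots,z_k$, if it is defined. There are polynomially many entries in total. Each is obtained from $z$ by a fixed word of length at most $e$ in $\mathsf{lc}$ and $\mathsf{rc}$. A balanced product of the Boolean matrices of these pointers evaluates the word in depth $O(\log\log n)$.

Let $\delta_t$ be the shift stamped on $z_t$, or $0$ if there is none. For each $j\in\mathbb Z_p$, compute
$$y_t=\mathsf v_{j+\delta_1+\dots+\delta_{t-1}}(z_t)\qquad(1\le t\le k).$$
If all these elements exist and consecutive ones are joined by free arcs, record a *shortcut* from $y_1$ to $y_k$. With $\mathrm{MOD}_p$ gates, this takes constant additional depth. Every shortcut represents an actual path, because its arcs have been checked.

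Conversely, take a simple path $y_1,\dots,y_{m+1}$ of free arcs, so that $m<n$. Let its $t$-th arc come from a site $x_t$ with shift $\delta_t$ and residue $j_t$. By (R4) and legality,
$$x_{t+1}=\mathsf{own}(y_{t+1})=\mathsf{nx}(x_t),\qquad j_{t+1}=j_t+\delta_t\qquad(t<m).$$
Lemma 7 splits $x_1,\dots,x_m$ into $O(\log n)$ lists, and each list gives a shortcut across the corresponding part of the path. So $y_{m+1}$ is reached from $y_1$ by $O(\log n)$ shortcuts and free arcs.

Form the reflexive relation containing all shortcuts and free arcs. Squaring it $O(\log\log n)$ times computes reachability. ∎

## 8 Complexity Lower Bounds

**Lemma 9.** *There is an $\mathbf{AC}^0$ reduction from $\mathrm{MOD}_p$ to FIRE($\mathcal S_p$).*

*Proof.* Given bits $b_1,\dots,b_n$, restrict the standard structure to the integers $i\le6n$ and their pairs $(i,j)$. Make each $i\le n$ a site of the $p$ rules that have its kind, its side, and shift $b_i$. These matches exist, because a rule at $i=2^ek$ mentions no integer above $i+5\cdot2^e\le6n$.

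The input is legal: kinds, sides, and residues agree with the standard structure, and each integer receives at most one shift.

Pin $(1,0)$ to $\{1\}$ and $(n+1,0)$ to $\{0\}$, and leave all other elements free. The arcs lead from $(i,j)$ to $(i+1,j+b_i)$. By Lemma 6, this is a "yes"-input exactly when $b_1+\dots+b_n\equiv0\pmod p$. Each bit of the output depends on at most one input bit. ∎

Lemmas 6, 8, and 9, combined with the reductions of Lemmas 4 and 5, prove Theorem 6.

## 9 Related Work

The first-order boundary has been determined for self-join-free queries [12], for one binary relation [1], and for path queries [10]. It is also known for rooted tree queries and a class of graph-shaped queries extending them [11]. For two-atom queries there is a **PTIME**/**coNP**-complete dichotomy [15].

The closest result to Theorem 2 is due to Figueira et al. [8]. They prove that first-order definability implies boundedness for self-join-free queries and path queries, using the syntactic classifications of those classes. Their result allows unbounded blocks. Ours bounds the blocks and applies to every constant-free conjunctive query. Comparable equivalences are known for Datalog [3] and for finite-domain constraint satisfaction [5].

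Theorem 3 is not a special case of Rossman's theorem [17], because its hypothesis concerns only structures that satisfy the dependencies. Preservation can fail after such a restriction, as it does on planar graphs [7].

Theorem 4 contrasts with finite-domain constraint satisfaction, where a problem that is not first-order definable is **L**-hard [14]. Depth $O(\log\log n)$ was used to exclude hardness by Barrington et al. [6]. Forcing a hierarchy by local rules is familiar from Hooper's machines [9] and Robinson's tilings [16]. The minimal offers in Lemma 4 follow the idea of the minimal repairs in [10].

## 10 Conclusion

For constant-free conjunctive queries on instances with a fixed bound on block size, first-order rewritability is equivalent to the existence of bounded witnesses. Rewritings can then be found effectively. Failure of rewritability does not imply **L**-hardness: binary relations with singleton keys already give infinitely many incomparable problems between **FO** and **L**.

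We leave two questions open. The first is whether membership in **FO** on all instances implies condition (d) of Theorem 5 with an $N$ independent of $s$. An unbounded block cannot be stored in one fact. It acts as a universal quantifier, and Lyndon's positivity theorem, which permits universal quantifiers, fails on finite structures [2].

The second is whether Theorem 4 holds for queries without directed cycles. Our queries contain such cycles because of (R3) and (R4).
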